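\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\tbpi}{\widetilde{\boldsymbol{\pi}}}
\newcommand{\hell}{\hat{\ell}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\bz}{\bar{z}}
\newcommand{\Bern}{\mathtt{Bern}}
\newcommand{\wsu}{\texttt{\upshape WSU}}
\newcommand{\wsux}{\texttt{\upshape WSU-UX}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{No Regret and Incentive Compatibility without Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online prediction with experts who choose their forecasts so as to
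be selected by the learner. Freeman, Pennock, Podimata, and Vaughan showed that
truthful reporting and sublinear regret can be had together, under both full
and bandit feedback. We give a simpler proof. Two uses of Bernoulli's
inequality yield a guarantee for their update rule that is linear in the
losses. The full information theorem is immediate from this guarantee, and the
bandit theorem is its expectation, so no second-order bound or variance
estimate is needed. With the same algorithm and parameters, the bandit regret
bound improves from $2(4T)^{2/3}(K\ln K)^{1/3}$ to
$\frac54(4T)^{2/3}(K\ln K)^{1/3}$, for $K$ experts and $T$ rounds.
\end{abstract}

\section{Introduction}

A learner must forecast $T$ binary events, one after another, and for each
event she follows one of $K$ experts. She would like to do nearly as well as
the expert who turns out to be best. An expert, however, may care more about
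being followed than about being right, and may distort his forecast to improve
his chances. An algorithm that gives him no reason to do so is called
\emph{incentive-compatible}.

Freeman, Pennock, Podimata, and Vaughan~\cite{FPPV20} used wagering
mechanisms~\cite{Lambert08} to design two such algorithms for experts who look
one round ahead. When all forecasts are visible, their Weighted-Score Update
(\wsu) has regret at most $2\sqrt{T\ln K}$ \cite[Theorem~3.1]{FPPV20}. When
only the selected forecast is visible, its variant with uniform exploration
(\wsux) has regret at most $2(4T)^{2/3}(K\ln K)^{1/3}$
\cite[Theorem~4.1]{FPPV20}. The second result, which they introduce as the main
theorem, takes most of the work. Its proof uses four lemmas: a case analysis
showing that the weights remain valid, a quadratic estimate for the logarithm,
a second-order regret bound, and a computation of two moments of the loss
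estimator. Two sums of second moments must then be bounded separately.

We prove both theorems from one short lemma. Once its loss estimates are
rescaled to lie in $[0,1]$, \wsux\ performs exactly the update of \wsu. We show
that this update satisfies an inequality with no squared losses in it
(Lemma~\ref{lem:linear}). Taking the expectation of such an inequality requires
only that the estimates be unbiased. The inequality discounts the learner's
loss by a factor slightly below one, but under the original tuning this costs
nothing extra, because the factor equals the probability that she does not
explore.

The argument gives a smaller bandit bound for every admissible choice of
parameters (Theorem~\ref{thm:bandit}). Appendix~\ref{app:adaptive}, which is
not needed for either theorem, shows that the original bound also survives when
the adversary reacts to the learner's past choices.

\paragraph{Related Work.}
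The earlier analyses of these algorithms that we know of are second-order. They
rest on the estimate $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, which Cesa-Bianchi,
Mansour, and Stoltz~\cite{CMS07} used to analyze \texttt{Prod}. Mortazavi, Lin,
and Mehta~\cite{MLM24} observed that \wsu\ is the \texttt{ML-Prod} algorithm of
Gaillard, Stoltz, and van Erven~\cite{GSE14} with equal learning rates, and
proved that the order $T^{2/3}$ cannot be improved for \wsux. Gaillard et
al.\ obtain small-loss bounds under full information as consequences of their
second-order bounds. Zimmert and Marinov~\cite{ZM24} reach regret of order
$\sqrt T$ with other incentive-compatible bandit algorithms. One of these is
\wsux\ with biased losses, and its analysis imports the validity and
second-order lemmas of~\cite{FPPV20}. For experts who look further ahead, whom
we do not consider, see~\cite[Section~5]{FPPV20} and~\cite{KMM25}.

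Our ingredients are older. Bounding an exponential by its chord is the central
step in Freund and Schapire's analysis of \texttt{Hedge}~\cite{FS97}. The
particular pair of chord bounds in~\eqref{eq:step} comes from Blum and
Mansour's treatment of time selection functions~\cite{BM07}. They define
weights that are exponential in a discounted regret, and use the pair to show
that the total weight never grows. We use it to show that such exponentials are
lower bounds for the weights of \wsu. Running a full information algorithm on
estimates rescaled by $\gamma/K$ goes back to the conference version of
\texttt{EXP3}, by Auer, Cesa-Bianchi, Freund, and Schapire~\cite{ACFS95}. Our
contribution is the observation that these two devices apply to the algorithms
of~\cite{FPPV20} as they stand, and together replace the whole second-order
analysis.

\section{Model and Preliminaries}\label{sec:model}

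We use the model of~\cite{FPPV20}, with $K\ge2$ experts and $T$ rounds. In
round $t$, expert $i$ holds a belief $b_{i,t}\in[0,1]$ about an outcome
$r_t\in\{0,1\}$ and reports $p_{i,t}\in[0,1]$. His loss is
$\ell_{i,t}=\ell(p_{i,t},r_t)$, for a fixed function
$\ell:[0,1]\times\{0,1\}\to[0,1]$. The learner draws an expert $I_t$, using
fresh randomness and a distribution determined by the earlier rounds, and
suffers $\ell_{I_t,t}$. Besides $r_t$, she sees every report under \emph{full
information} and only that of $I_t$ under \emph{partial information}. Her
\emph{regret} is
\[
R=\E\Bigg[\sum_{t\in[T]}\ell_{I_t,t}-\min_{i\in[K]}L_i\Bigg],
\qquad\text{where } L_i=\sum_{t\in[T]}\ell_{i,t}.
\]
As in the analysis of~\cite{FPPV20}, the reports and outcomes form an arbitrary
fixed sequence, and the expectation is over the learner's draws.

\begin{definition}[Proper Loss]
The loss $\ell$ is \emph{proper} if, for each $b\in[0,1]$, the map
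$p\mapsto\E_{r\sim\Bern(b)}[\ell(p,r)]$ attains its minimum at $p=b$.
\end{definition}

\begin{definition}[Incentive Compatibility]
An algorithm is \emph{incentive-compatible} if the following holds for each
round $t$, expert $i$, and belief $b_{i,t}$. Whatever the history and the other
experts' reports, the report $p_{i,t}=b_{i,t}$ maximizes the expected
probability that $i$ is selected in round $t+1$, when $r_t\sim\Bern(b_{i,t})$.
\end{definition}

The loss is assumed proper throughout. Our main tool is Bernoulli's inequality,
\begin{equation}\label{eq:bern}
a^x\le 1+(a-1)x\qquad\text{for } a>0 \text{ and } x\in[0,1],
\end{equation}
which says that the convex function $x\mapsto a^x$ lies below its chord.

\section{The Full Information Setting}\label{sec:full}

To use the update rule twice, we write it for a general step size $\beta$ and
general input vectors $\vz_t=(z_{1,t},\dots,z_{K,t})$. Start from
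$\pi_{i,1}=1/K$ and set
\begin{equation}\label{eq:update}
\pi_{i,t+1}=\pi_{i,t}\,(1-\beta z_{i,t}+\beta\bz_t),
\qquad\text{where }\bz_t=\sum_{j\in[K]}\pi_{j,t}z_{j,t}.
\end{equation}
The algorithm \wsu\ with step size $\eta$ takes $\beta=\eta$ and
$z_{i,t}=\ell_{i,t}$, and draws $I_t$ from $\bpi_t$.

\begin{lemma}[Linear Bound]\label{lem:linear}
Let $0<\beta<1$ and $\vz_1,\dots,\vz_T\in[0,1]^K$. Then
$\bpi_1,\dots,\bpi_{T+1}$ are probability distributions, and for every
$i\in[K]$,
\begin{equation}\label{eq:linear}
(1-\beta)\sum_{t\in[T]}\bz_t-\sum_{t\in[T]}z_{i,t}
\;\le\;\frac{\ln K}{-\ln(1-\beta)}\;\le\;\frac{\ln K}{\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=1-\beta$. If $\bpi_t$ is a distribution, then $\bz_t\in[0,1]$ and
\begin{equation}\label{eq:step}
1-\beta z_{i,t}+\beta\bz_t
\;\ge\;(1-\beta z_{i,t})(1+\beta\bz_t)
\;\ge\;q^{\,z_{i,t}-q\bz_t},
\end{equation}
by~\eqref{eq:bern} with $(a,x)=(q,z_{i,t})$ and with $(a,x)=(1/q,\,q\bz_t)$.
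So the entries of $\bpi_{t+1}$ are nonnegative, and they sum to
$1-\beta\bz_t+\beta\bz_t=1$. By induction this holds in every round.
Multiplying~\eqref{eq:step} over $t$ gives
\[
1\ge\pi_{i,T+1}\ge\frac1K\,q^{\,\sum_t(z_{i,t}-q\bz_t)}.
\]
Now take logarithms and use $-\ln q\ge\beta$.
\end{proof}

Incentives are handled as in~\cite{FPPV20}, through the fact that the update is
affine in an expert's own input. Collecting the terms of~\eqref{eq:update} that
contain $z_{i,t}$,
\begin{equation}\label{eq:affine}
\pi_{i,t+1}=\pi_{i,t}\Big(1+\beta\sum_{j\ne i}\pi_{j,t}z_{j,t}\Big)
-\beta\pi_{i,t}(1-\pi_{i,t})\,z_{i,t}.
\end{equation}

\begin{theorem}\label{thm:full}
For every $\eta\in(0,1)$, \wsu\ is incentive-compatible and
$R\le(\ln K)/\eta+\eta T$. In particular, $R\le2\sqrt{T\ln K}$ when
$\eta=\sqrt{\ln(K)/T}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:affine}, the report of expert $i$ enters $\pi_{i,t+1}$ only
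through a fixed nonpositive multiple of $\ell(p_{i,t},r_t)$. Since $\ell$ is
proper, the truthful report is optimal. The learner's expected loss in round
$t$ is $\bz_t\le1$, so~\eqref{eq:linear} for the best expert gives the bound.
\end{proof}

This includes all step sizes $\eta\le1/2$ for which \wsu\ is defined
in~\cite{FPPV20}. The tuned step size is below $1$ unless $T\le\ln K$, and in
that case every algorithm has $R\le T\le\sqrt{T\ln K}$.

\section{The Partial Information Setting}\label{sec:bandit}

Algorithm~\ref{alg:wsux} recalls \wsux. It replaces the losses by
importance-weighted estimates, and explores uniformly with probability
$\gamma$.

\begin{algorithm}[h]
\caption{\wsux~\cite{FPPV20}, with step size $\eta$ and exploration rate
$\gamma$.}\label{alg:wsux}
\begin{algorithmic}[1]
\State $\pi_{i,1}\gets1/K$ for all $i$
\For{$t=1,\dots,T$}
\State Draw $I_t$ from $\tbpi_t$, where
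  $\tpi_{i,t}=(1-\gamma)\pi_{i,t}+\gamma/K$
\State $\hell_{i,t}\gets\mathbf{1}\{I_t=i\}\,\ell_{i,t}/\tpi_{i,t}$ for all $i$
\State $\pi_{i,t+1}\gets\pi_{i,t}\big(1-\eta\hell_{i,t}
  +\eta\sum_j\pi_{j,t}\hell_{j,t}\big)$ for all $i$
\EndFor
\end{algorithmic}
\end{algorithm}

The following statement contains Theorem~4.1 of~\cite{FPPV20}, which has the
constant $2$ in place of $5/4$.

\begin{theorem}\label{thm:bandit}
If $0<\eta K<\gamma<1$, then \wsux\ is well defined and incentive-compatible,
and
\begin{equation}\label{eq:general}
R\le\frac{\ln K}{\eta}+T\max\Big\{\gamma,\frac{\eta K}{\gamma}\Big\}.
\end{equation}
For $T\ge K\ln K$, the parameters
$\eta=\big(\frac{\ln K}{4K^{1/2}T}\big)^{2/3}$ and
$\gamma=\big(\frac{K\ln K}{4T}\big)^{1/3}$ satisfy this hypothesis and give
\[
R\le\tfrac54\,(4T)^{2/3}(K\ln K)^{1/3}.
\]
\end{theorem}

\begin{proof}
The update of \wsux\ is~\eqref{eq:update} with
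\[
\beta=\frac{\eta K}{\gamma}\in(0,1)
\qquad\text{and}\qquad
z_{i,t}=\frac{\gamma}{K}\,\hell_{i,t}.
\]
If $\bpi_t$ is a distribution, then $\tbpi_t$ is a distribution with entries at
least $\gamma/K$, and so $\vz_t\in[0,1]^K$. By induction on $t$,
Lemma~\ref{lem:linear} therefore applies on every run, and the algorithm is
well defined.

For incentives, condition on $I_t$, whose law does not depend on the reports or
the outcome of round $t$. Each $z_{j,t}$ is then a fixed nonnegative multiple
of $\ell(p_{j,t},r_t)$. By~\eqref{eq:affine} and properness, the truthful
report maximizes the expectation of $\pi_{i,t+1}$, and hence that of
$\tpi_{i,t+1}$.

For the regret, let $M=\E\sum_t\sum_j\pi_{j,t}\ell_{j,t}\in[0,T]$. Given the
earlier rounds, $\bpi_t$ is fixed and $z_{j,t}$ has mean
$(\gamma/K)\ell_{j,t}$. Taking expectations in~\eqref{eq:linear} and
multiplying by $K/\gamma$, we get
\[
(1-\beta)M-L_i\le\frac{\ln K}{\eta}\qquad\text{for every } i.
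\]
By the definition of $\tbpi_t$, the learner's expected total loss is at most
$(1-\gamma)M+\gamma T$. Hence $R\le(\ln K)/\eta+\beta M+\gamma(T-M)$, which
implies~\eqref{eq:general}.

The stated parameters satisfy $\eta K=\gamma^2$ and $K\ln K=4\gamma^3T$. Thus
$\beta=\gamma\le4^{-1/3}<1$, and~\eqref{eq:general} reads
$R\le4\gamma T+\gamma T=\frac54(4T)^{2/3}(K\ln K)^{1/3}$.
\end{proof}

For comparison, the untuned bound of~\cite{FPPV20} is
$(\ln K)/\eta+\gamma T+\eta KT/\gamma+2\eta KT$, under the conditions
$\gamma<1/2$ and $\eta K/\gamma\le1/2$. In~\eqref{eq:general} the two middle
terms are replaced by their maximum, and the last term is gone.

\section{Conclusion and Open Questions}

The regret bounds and the validity of both \wsu\ and \wsux\ follow from the
one-step inequality~\eqref{eq:step}. Under full information the earlier proof
was already short, and ours is of similar length. The saving is that the same
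lemma now settles the bandit case, where boundedness and unbiasedness are the
only properties of the estimator that the regret analysis uses. By the lower
bound of~\cite{MLM24}, no analysis of \wsux\ can improve the exponent $2/3$. We
do not know whether the $\sqrt T$ guarantees of~\cite{ZM24} have an equally
short proof.

\appendix

\section{Supplementary Material for Section~\ref{sec:bandit}}
\label{app:adaptive}

\subsection{Regret of \wsux\ against an Adaptive Adversary}

Suppose now that the reports and the outcome of round $t$ are arbitrary
functions of $I_1,\dots,I_{t-1}$. A randomized adversary reduces to this case
by conditioning on its private randomness. The arguments for validity and
incentives are unchanged. So is Theorem~\ref{thm:full}, because
Lemma~\ref{lem:linear} holds on every run.

Under partial information there is a new issue, which the proof
in~\cite{FPPV20} does not treat. The best expert $i^*$ is now random, so his
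estimated loss need not be unbiased. The slack between the constants $5/4$ and
$2$ is enough to pay for this. We use the standard exponential-moment method,
as in the analysis of \texttt{EXP3.P}~\cite{ACFS02}.

\begin{theorem}
For $T\ge K\ln K$ and the tuned parameters of Theorem~\ref{thm:bandit}, \wsux\
has regret $R\le2(4T)^{2/3}(K\ln K)^{1/3}$ against every adaptive adversary.
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:bandit}, so that
$\beta=\gamma$. Put $c=\gamma/K$ and $Z_i=\sum_t z_{i,t}$. We use the bound
\begin{equation}\label{eq:log}
\frac1{\ln(1+x)}\le\frac1x+\frac12\qquad(x>0),
\end{equation}
which holds because $\ln(1+x)-\frac{2x}{2+x}$ vanishes at $0$ and has
derivative $\frac{x^2}{(1+x)(2+x)^2}\ge0$.

Apply the first inequality of~\eqref{eq:linear} to $i^*$ on each run, and take
expectations. By~\eqref{eq:log} with $x=\gamma/(1-\gamma)$,
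\begin{equation}\label{eq:A1}
(1-\gamma)\,cM\le\E Z_{i^*}+\Big(\frac1\gamma-\frac12\Big)\ln K.
\end{equation}

Next, for each fixed $i$, inequality~\eqref{eq:bern} gives
\[
\E\big[(1+2\gamma)^{z_{i,t}}\mid I_1,\dots,I_{t-1}\big]
\le1+2\gamma c\,\ell_{i,t}\le e^{2\gamma c\,\ell_{i,t}}.
\]
Let $X_i=Z_i\ln(1+2\gamma)-2\gamma cL_i$. Successive conditioning shows that
$\E e^{X_i}\le1$. By Jensen's inequality,
$\E X_{i^*}\le\ln\E\sum_ie^{X_i}\le\ln K$. Rearranging and
using~\eqref{eq:log} with $x=2\gamma$,
\begin{equation}\label{eq:A2}
\E Z_{i^*}\le(1+\gamma)\,c\,\E L_{i^*}
+\Big(\frac1{2\gamma}+\frac12\Big)\ln K.
\end{equation}

Combine~\eqref{eq:A1} and~\eqref{eq:A2}, and divide by $c$. Since
$K\ln K=4\gamma^3T$,
\[
(1-\gamma)M\le(1+\gamma)\E L_{i^*}+\frac{3K\ln K}{2\gamma^2}
=(1+\gamma)\E L_{i^*}+6\gamma T.
\]
Finally, $L_{i^*}\le T$, so
\[
R\le(1-\gamma)M+\gamma T-\E L_{i^*}\le8\gamma T
=2(4T)^{2/3}(K\ln K)^{1/3}.\qedhere
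\]
\end{proof}

\end{document}
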